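# A Nonlinear Generalized Independent Noise Condition for Estimating Latent Variable Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Independent Noise (GIN) condition locates latent variables and orients the edges between them, but only in linear models. We give a nonlinear version. For two sets of variables $\mathbf Y$ and $\mathbf Z$, we count the linearly independent conditional moments $\mathbb E[\mathbf Y^\alpha\mid\mathbf Z]$ of degree at most $k$. On any directed acyclic graph with polynomial mechanisms, this count is $O(k^\kappa)$, where $\kappa$ is the least number of variables that d-separate $\mathbf Y$ from the ancestors of $\mathbf Z$. The exponent is attained by generic models of sufficiently high degree. The noise need not be additive, and no mechanism need be invertible. The part played by Gaussian noise in the linear theory is taken by holonomic noise, whose moment series solves a linear differential equation with polynomial coefficients. A version of the condition also covers real-analytic mechanisms. As a consequence, when each latent variable has two pure children, the whole nonlinear causal graph is generically identifiable from one observational distribution. This includes all directions, edges between observed variables, and edges from observed to latent variables.

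## 1 Introduction

The variables of interest in a causal system are often hidden, and only their noisy effects are recorded. One then wants to know how many hidden variables there are, where they sit, and which of them causes which.

For linear models much is known. Ranks of covariance matrices count separating variables (Silva et al., 2006; Sullivant et al., 2010). Xie et al. (2020) obtained causal directions as well, by asking whether a linear combination of one set of variables is independent of another set. This is the GIN condition. Its graphical meaning was developed by Dai et al. (2022) and Xie et al. (2024), and Jin et al. (2024) used it with observed variables anywhere in the graph. Dai et al. (2026) characterized distributional equivalence for arbitrary linear non-Gaussian models.

Xie et al. (2020) left nonlinear relations open, and the results here are much weaker. Spirtes (2013) allows nonlinearity above a separating set but requires linearity below it. Kong et al. (2023) require latent variables to be functions of the observed ones. Prashant et al. (2025) assume that a low-dimensional function of the observed variables separates them. The recent Hessian rank constraint of Li et al. (2026) requires conditional scores to be affine in the latent variables, and it recovers pure one-factor models up to Markov equivalence. To our knowledge, no counterpart of GIN is known that orients latent edges when both mechanisms and measurements are nonlinear and noisy.

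The obstacle is that no linear combination can cancel a nonlinear common cause. A polynomial can cancel it in conditional mean, for a reason of dimension: there are many more polynomials in $r+1$ measurements than in $r$ hidden causes. We turn this count into a constraint on observed distributions.

This paper makes three contributions.

1. We define the nonlinear GIN (NGIN) condition and show that it contains GIN. We also prove the result that replaces the Darmois–Skitovich theorem, with an exact description of the exceptional noise laws (Theorem 1).
2. We give its graphical criterion on arbitrary acyclic graphs with polynomial mechanisms (Theorem 2), and corresponding bounds for analytic mechanisms (Theorem 3).
3. We recover the whole graph from two pure children per latent variable (Theorem 4). Linearity and the measurement and purity assumptions of Xie et al. (2020) are all removed. The price is a stronger genericity requirement on the noise.

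Several ingredients are classical. Injectivity of conditional expectation is the completeness condition of instrumental regression (Newey and Powell, 2003; D'Haultfœuille, 2011). Converting constant regression of a polynomial statistic into a differential equation is a standard device (Kagan et al., 1973). Little and Reade (1984) used Chebyshev approximation to bound the spectra of analytic kernels. Our algorithm follows the root-first recursion of Xie et al. (2020).

## 2 Problem Definition

Let $G$ be a directed acyclic graph on $\mathbf V=\mathbf X\cup\mathbf L$, where $\mathbf X$ is observed and $\mathbf L$ is latent. We identify vertices with variables and assume
$$V_v=f_v(V_{\mathrm{pa}(v)},\varepsilon_v),\qquad v\in\mathbf V,$$
with independent real noise terms $\varepsilon_v$. The set $\mathrm{An}(\mathbf Z)$ consists of $\mathbf Z$ and its ancestors. A sink is a vertex without children.

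**Definition 1 (Models).** A model is *polynomial* if each $f_v$ is a polynomial and each $\varepsilon_v$ has infinite support and finite moments of all orders. It is *analytic* if each $f_v$ is real-analytic on the whole Euclidean space and each $\varepsilon_v$ takes values in $[0,1]$.

For a polynomial model, $D\ge1$ is a bound on the degrees. We put $W=D^{\lambda}$, where $\lambda$ is the number of edges in a longest directed path.

A *mechanism family* assigns to each $v$ a finite-dimensional linear space of polynomial or analytic functions that contains all linear forms in $(V_{\mathrm{pa}(v)},\varepsilon_v)$. Examples are all polynomials of degree at most $D$, the additive-noise polynomials $g(V_{\mathrm{pa}(v)})+s\varepsilon_v$, and the span of the linear forms and finitely many $\tanh$ features. "Almost all mechanisms" refers to Lebesgue measure on any one such family.

**Definition 2 (Holonomic noise).** A variable $\varepsilon$ is *holonomic* if the formal series $\varphi(x)=\sum_m\mathbb E[\varepsilon^m]x^m/m!$ satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients (Stanley, 1980).

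Gaussian, uniform, Laplace and gamma laws are holonomic, and so are their finite mixtures. Logistic, Gumbel and geometric laws are not, because their $\varphi$ has infinitely many poles. Nor is the log-normal law, whose moments outgrow every power of $m!$. Holonomic moment sequences form countably many finite-parameter families. Contaminating a holonomic law with any amount of a non-holonomic one destroys the property.

Section 3 places no restriction on $G$. Sections 4 and 5 use the following assumption.

**Definition 3 (Doubly measured graph).** The graph is *doubly measured* if $\mathbf L$ is partitioned into blocks such that:

- **A1.** The members of a block have the same children outside the block, and contracting the blocks leaves an acyclic graph.
- **A2.** Each block of size $d$ has at least $2d$ *pure children*, that is, observed sinks whose parent set is exactly that block.

For blocks of size one, A1 is automatic and A2 asks for two pure children per latent variable.

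## 3 NGIN Condition and Its Implications

We first recall the linear condition, then define the nonlinear one, and then relate it to the graph. The proofs are in the Supplementary Material.

### 3.1 The GIN Condition in Linear Models

We say that GIN holds for $(\mathbf Z,\mathbf Y)$ if $\omega^\top\mathbf Y$ is independent of $\mathbf Z$ for some $\omega\ne0$.

A vertex set $S$ is *linked into* $\mathbf Y$ if there are $|S|$ vertex-disjoint directed paths from $S$ to $\mathbf Y$. Paths of length zero are allowed. Put
$$\tau(\mathbf Z,\mathbf Y)=\max\{|S|:\ S\subseteq\mathrm{An}(\mathbf Z)\text{ is linked into }\mathbf Y\}.$$
In a linear non-Gaussian model with generic coefficients, GIN holds exactly when $\tau(\mathbf Z,\mathbf Y)<|\mathbf Y|$ (Dai et al., 2022).

### 3.2 Nonlinear Generalized Independent Noise Condition

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $|\mathbf Y|$ variables.

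**Definition 4 (NGIN condition).** For sets of variables $\mathbf Y$ and $\mathbf Z$, possibly overlapping, let
$$h(k)=\dim\{\mathbb E[\chi(\mathbf Y)\mid\mathbf Z]:\chi\in\mathcal P_k\},\qquad \rho(\mathbf Z,\mathbf Y)=\limsup_{k\to\infty}\frac{\log h(k)}{\log k}.$$
The pair $(\mathbf Z,\mathbf Y)$ satisfies NGIN if $\rho(\mathbf Z,\mathbf Y)<|\mathbf Y|$.

Under NGIN, some nonzero polynomial satisfies $\mathbb E[\chi(\mathbf Y)\mid\mathbf Z]=0$. We call it a *surrogate*, since it takes the place of $\omega^\top\mathbf Y$.

**Example 1.** Let $L_1\to L_2$, let $X_1,X_2$ measure $L_1$, and let $X_3,X_4$ measure $L_2$. Take $\mathbf Y=\{X_1,X_3\}$ and $\mathbf Z=\{X_2\}$. Suppose that $L_2=L_1^2+\varepsilon$, $X_1=L_1+e_1$ and $X_3=L_2+e_3$, with centered noise. Then $X_3-X_1^2+\mathbb Ee_1^2$ is a surrogate.

Now let every mechanism be an arbitrary quadratic. For $a+b\le6$, the function $\mathbb E[X_1^aX_3^b\mid L_1]$ is a polynomial of degree at most $24$. These are $28$ functions in a space of dimension $25$, so a surrogate again exists.

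**Proposition 1.** Consider a polynomial model with linear mechanisms and non-Gaussian noise. Then GIN implies NGIN. If only sinks have holonomic noise, then for almost all coefficients $\rho=\tau$ and the two conditions are equivalent.

To use the condition, we must know that surrogates do not arise by accident. The following theorem provides this guarantee. Its hypothesis parallels the familiar requirement of at most one Gaussian source.

**Theorem 1.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, each with infinite support and finite moments of all orders. Call $b\in\mathbb R^n$ *separating* if zero is the only polynomial $\chi$ with
$$\mathbb E[\chi(\varepsilon_1,\dots,\varepsilon_n)(b^\top\varepsilon)^m]=0\quad\text{for all }m\ge0.$$
If at most one $\varepsilon_j$ is holonomic, then almost every $b$ is separating. If two or more are holonomic, then no $b$ is separating.

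Thus one scalar effect detects every polynomial in arbitrarily many causes. This is the source of the asymmetry between $\mathbf Y$ and $\mathbf Z$.

### 3.3 Graphical Criteria of NGIN

The moral graph of an ancestral set joins two of its vertices if they are adjacent or have a common child in the set. Let $\kappa(\mathbf Z,\mathbf Y)$ be the least size of a set $C$ that meets every path between $\mathbf Y$ and $\mathrm{An}(\mathbf Z)$ in the moral graph of $\mathrm{An}(\mathbf Y\cup\mathbf Z)$, endpoints included. Equivalently, it is the least size of a set $C$ that d-separates $\mathbf Y\setminus C$ from $\mathrm{An}(\mathbf Z)\setminus C$ (Lauritzen et al., 1990). Always $\tau\le\kappa\le|\mathbf Y|$.

**Theorem 2.** Let $G$ be any directed acyclic graph, and let $\mathbf Y,\mathbf Z$ be any vertex sets.

**(a)** Every polynomial model satisfies $h(k)\le(Wk+1)^\kappa$. Hence $\rho\le\kappa$.

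**(b)** Fix the noise laws. Suppose that $S\subseteq\mathrm{An}(\mathbf Z)$ is linked into $\mathbf Y$, and that the set of members of $S$ with holonomic noise is linked into $\mathbf Z$. Then almost all polynomial mechanisms satisfy $h(k)\ge\binom{k+|S|}{|S|}$ for every $k$. In particular, if only sinks have holonomic noise, then $\rho\ge\tau$.

**(c)** Let $D\ge\Delta+3$, where $\Delta$ is the maximum in-degree, and take the family of all polynomials of degree at most $D$. If the coefficients and the noise moments of positive order are algebraically independent over $\mathbb Q$, then
$$h(k)=\Theta(k^\kappa).$$
In this case NGIN holds if and only if fewer than $|\mathbf Y|$ variables d-separate $\mathbf Y$ from the ancestors of $\mathbf Z$.

The hypothesis of (c) has probability one under any prior that gives each finite set of coefficients and moments a joint density. When $\tau=\kappa$, parts (a) and (b) already determine $\rho$, for prescribed noise laws and in every mechanism family.

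**Example 2.** In Example 1, replace $\mathbf Z$ by $\{X_4\}$. Both latent variables are now ancestors of $\mathbf Z$. If one of them has non-holonomic noise, then $\rho=2$ for almost all mechanisms, even with Gaussian measurement noise. In the graph with $L_2\to L_1$, the same pair has $\kappa=1$. By (a), no polynomial model on that graph produces the observed law, whatever its degree and noise.

The nonlinear criterion can differ from the linear one. Let $Y_1$ have three parentless parents $Z_1,Z_2,Y_2$. For $\mathbf Y=\{Y_1,Y_2\}$ and $\mathbf Z=\{Z_1,Z_2\}$, we have $\tau=1$ and $\kappa=2$. The second dimension comes from interactions such as $Z_2Y_2$.

For analytic mechanisms, we replace exact rank by numerical rank. Give $\mathcal P_k$ the Euclidean norm on coefficients. Let $\tilde h(k)$ count the singular values greater than $k^{-k}$ of the map
$$\mathcal P_k\to L^2,\qquad\chi\mapsto\mathbb E[\chi(\mathbf Y)\mid\mathbf Z].$$
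Put $\tilde\rho=\limsup_k\log\tilde h(k)/\log k$.

**Theorem 3.** Let $G$ be any directed acyclic graph.

**(a)** Every analytic model satisfies $\tilde h(k)=O((k\log k)^\kappa)$. Hence $\tilde\rho\le\kappa$.

**(b)** For almost all analytic mechanisms, $\tilde\rho\ge\tau$ holds for a residual set of noise densities. Here the densities are smooth and supported in $[0,1]$, and they carry the $C^\infty$ topology.

## 4 NGIN Condition-Based Algorithm for Estimating the Graph

The algorithm uses only the inequalities
$$\tau\le\rho\le\kappa,\tag{1}$$
so it can also be run with $\tilde\rho$. A *node* is an observed variable or a latent block. We find the nodes in causal order (Step 1), and determine the parents of each node when it is found (Step 2).

### 4.1 Step 1: Finding the Next Node

Let $I$ be the union of the nodes found so far. It will always be an ancestral set. Each node $U\subseteq I$ has two sets of *proxies*, $Y_U$ and $Z_U$. For an observed node, both equal $U$. For a block, they are disjoint sets of $|U|$ pure children.

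Write $Y_I$ and $Z_I$ for the unions of these sets, and put $O=\mathbf X\setminus(Y_I\cup Z_I)$. For $\mathbf Y,\mathbf Z\subseteq O$, define
$$r(\mathbf Z,\mathbf Y)=\rho(Z_I\cup\mathbf Z,\;Y_I\cup\mathbf Y)-|I|.$$

**Lemma 1.** Suppose that $G$ is doubly measured and that (1) holds.

**(i)** A variable $x\in O$ has all its parents in $I$ if and only if $r(\{x\},\{x,y\})\le1$ for every $y\in O\setminus\{x\}$.

**(ii)** Suppose that $O$ is nonempty and contains no such $x$. Let $z\in O$ minimize $a(z)=r(\{z\},O\setminus\{z\})$, and let $d$ be the minimum. Then $z$ is a sink and $\mathrm{An}(z)\setminus I=L\cup\{z\}$, where $L$ is a block of size $d$ whose outside parents lie in $I$.

**(iii)** Let $\mathcal S$ consist of $z$ and the other minimizers $z'$ with $r(\{z\},\{z'\})\ge1$. The set of pure children of $L$ is the union of the subsets $\mathbf Y\subseteq\mathcal S$ of size $d+1$ with $\rho(\mathbf X\setminus\mathbf Y,\mathbf Y)\le d$.

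### 4.2 Step 2: Learning the Parents of a Node

**Lemma 2.** Under the same assumptions, let $N$ be the node found in Step 1, and let $y\in Y_N$. A node $U\subseteq I$ has an edge into $N$ if and only if
$$\rho(Z_I,\;Y_{I\setminus U}\cup\{y\})>|I|-|U|.$$

**Algorithm 1.** Start with $I=\emptyset$. While $O\ne\emptyset$:

1. If some $x$ passes the test in Lemma 1(i), let $N=\{x\}$.
2. Otherwise introduce a block $N$ by Lemma 1(ii), find its pure children by Lemma 1(iii), and choose its proxies.
3. Find the parents of $N$ by Lemma 2, and add $N$ to $I$.

**Theorem 4.** If $G$ is doubly measured and (1) holds, then Algorithm 1 returns the blocks, their sizes, and all directed edges between distinct nodes. When the blocks have size one, it returns $G$, up to the names of the latent variables.

In particular, this holds for almost all polynomial mechanisms whenever only sinks have holonomic noise. It also holds for almost all analytic mechanisms and a residual set of smooth noise densities.

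With unrestricted noise, the same count still gives the Markov equivalence class in the pure one-factor setting.

**Proposition 2.** Suppose that $G$ is doubly measured, all blocks have size one, and all observed variables are pure children. Fix any noise laws allowed in a polynomial model, including Gaussian ones. For almost all polynomial mechanisms, the observed law determines the children of each latent variable and the Markov equivalence class of the latent graph.

## 5 Estimation from Samples

For polynomial models, the limit in Definition 4 can be replaced by the rank of one finite matrix. Let $m_k(\mathbf Y)$ be the vector of monomials of degree at most $k$. Let $(\mathbf Y',\mathbf Z')$ be an independent copy of $(\mathbf Y,\mathbf Z)$, and put
$$\Gamma=\mathbb E\big[m_k(\mathbf Y)\,m_k(\mathbf Y')^\top e^{-\|\mathbf Z-\mathbf Z'\|^2}\big].$$
Given $n$ independent observations, estimate $\Gamma$ by averaging over ordered pairs of distinct observations. Let $\hat h$ count the eigenvalues of the estimate above $n^{-1/3}$. Let $\hat\rho$ be the largest integer $s\ge0$ with $\binom{k+s}{s}\le\max(\hat h,1)$.

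**Proposition 3.** Consider a doubly measured polynomial model with $p$ observed variables, in which only sinks have holonomic noise. Fix $k\ge p!\,W^p$. For almost all mechanisms, Algorithm 1 run with $\hat\rho$ is almost surely correct for all sufficiently large $n$.

Since $W\le D^{2p}$, a bound on $D$ is enough to choose $k$. This choice is a worst-case guarantee and is very large. Example 1 needs only degree 2 or 6. We report no experiments.

## 6 Discussion and Further Work

Our guarantees for orientation exclude holonomic noise at non-sink vertices, and this class contains many textbook laws. Theorem 1 shows that such an exception is inherent in polynomial surrogates. It does not show that directions are unidentifiable for these laws. In linear models, GIN orients edges for all non-Gaussian noise.

Two further questions remain. When $\tau<\kappa$, we prove $\rho=\kappa$ for generic noise moments, but not for each prescribed non-holonomic law. For analytic mechanisms, we prove identifiability but give no estimator.

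## 7 Conclusion

The growth rate of the space of conditional moments extends GIN to nonlinear models. In generic polynomial models it equals the size of a smallest set separating $\mathbf Y$ from the ancestors of $\mathbf Z$. Two pure children per latent variable then suffice to recover the entire causal graph.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $\varphi_j$ be the moment series of $\varepsilon_j$, and put $\Phi_\alpha(x)=\prod_j\varphi_j^{(\alpha_j)}(x_j)$. Let $\Phi_{\alpha,m}$ be its homogeneous part of degree $m$. By independence,
$$\Phi_{\alpha,m}(b)=\mathbb E[\varepsilon^\alpha(b^\top\varepsilon)^m]/m!.$$

*At most one holonomic variable.* Assume that $\varepsilon_2,\dots,\varepsilon_n$ are non-holonomic. Fix $k$. We claim that the matrix $(\Phi_{\alpha,m}(x))_{|\alpha|\le k,\,m\ge0}$ has full row rank over the field $\mathbb R(x)$.

Otherwise there are polynomials $c_\alpha$, not all zero, with $\sum_\alpha c_\alpha\Phi_{\alpha,m}=0$ for every $m$. Taking homogeneous components, we may assume that all $c_\alpha$ are homogeneous of one degree $e$. Summing over $m$ gives
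$$\sum_\alpha c_\alpha(x)\prod_j\varphi_j^{(\alpha_j)}(x_j)=0.\tag{2}$$

For $j\ge2$, the series $x_j^a\varphi_j^{(i)}(x_j)$, with $a,i\ge0$, are linearly independent over $\mathbb R$. Their products over $j\ge2$ are therefore linearly independent over $\mathbb R[[x_1]]$.

Fix $\alpha_2,\dots,\alpha_n$ and $a=(a_2,\dots,a_n)$ with $|a|\le e$. Let $c_{\alpha,a}$ be the coefficient of $x_1^{e-|a|}x_2^{a_2}\cdots x_n^{a_n}$ in $c_\alpha$. Equation (2) gives
$$\sum_{\alpha_1}c_{\alpha,a}\,\varphi_1^{(\alpha_1)}(x_1)=0.$$
Thus $\sum_{\alpha_1}c_{\alpha,a}\varepsilon_1^{\alpha_1}$ is orthogonal to every power of $\varepsilon_1$, and hence to itself. Since $\varepsilon_1$ has infinite support, all $c_{\alpha,a}$ vanish. This contradiction proves the claim.

For each $k$, some maximal minor is thus a nonzero polynomial in $b$. Every $b$ outside the countable union of their zero sets is separating.

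*Two holonomic variables.* Suppose that $\varepsilon_1$ and $\varepsilon_2$ are holonomic. If some $b_j=0$, take $\chi=\varepsilon_j-\mathbb E\varepsilon_j$. Otherwise, let $q_j$ be the leading coefficient and $s_j$ the order of a differential equation for $\varphi_j$, for $j=1,2$.

By induction, $q_j^a\varphi_j^{(a)}$ is a combination of $\varphi_j,\dots,\varphi_j^{(s_j-1)}$ with polynomial coefficients of degree $O(a)$. Hence the $\binom{k+2}{2}$ series
$$q_1(b_1t)^kq_2(b_2t)^k\,\varphi_1^{(a)}(b_1t)\,\varphi_2^{(a')}(b_2t),\qquad a+a'\le k,$$
lie in a real vector space of dimension $O(k)$. For large $k$ they are linearly dependent. Cancel the common factor and multiply by $\prod_{j\ge3}\varphi_j(b_jt)$. The resulting relation gives a nonzero polynomial $\chi(\varepsilon_1,\varepsilon_2)$ orthogonal to all powers of $b^\top\varepsilon$. ∎

### A.2 Proof of Theorem 2

Put $T=\mathrm{An}(\mathbf Z)$ and $R=\mathrm{An}(\mathbf Y)\setminus T$. Let $\mathcal E_v$ be the linear operator on polynomials that replaces each power $x_v^j$ by
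$$m_{v,j}(x_{\mathrm{pa}(v)})=\mathbb E\big[f_v(x_{\mathrm{pa}(v)},\varepsilon_v)^j\big].$$
Let $\mathcal E$ apply the operators $\mathcal E_v$, $v\in R$, in reverse topological order. Then $\mathcal E\chi$ is a polynomial in $x_T$, and
$$\mathbb E[\chi(\mathbf Y)\mid\mathbf Z]=\mathbb E[(\mathcal E\chi)(V_T)\mid\mathbf Z].\tag{3}$$

**Part (a).** Let $C$ be a separator of size $\kappa$, and delete it from the moral graph of $T\cup R$. Let $P$ be the union of the components that meet $\mathbf Y$, and let $Q$ be the union of the others. Then $P\cap T=\emptyset$. Each family $\{v\}\cup\mathrm{pa}(v)$ is a clique, so it lies in $P\cup C$ or in $Q\cup C$.

Give $x_v$ the weight $D^{\lambda(v)}$, where $\lambda(v)$ is the length of a longest directed path ending at $v$. No $\mathcal E_v$ increases weighted degree, and every $\chi\in\mathcal P_k$ has weighted degree at most $Wk$.

During the elimination, we keep the current polynomial in the form $\sum_iF_i(\chi)G_i$, where:

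- $F_i(\chi)$ is a polynomial in $x_{P\cup C}$ that depends linearly on $\chi$;
- $G_i$ is a polynomial in $x_{Q\cup C}$ that does not depend on $\chi$;
- the weighted degrees of $F_i(\chi)$ and $G_i$ sum to at most $Wk$.

Identically zero terms are discarded. Initially there is one term, $\chi\cdot1$.

If $v\in P$, apply $\mathcal E_v$ to each $F_i$. If $v\in Q$, apply it to each $G_i$. The number of terms does not increase.

If $v\in C$ and its family lies in $P\cup C$, expand each $G_i$ in powers of $x_v$, move these powers to $F_i$, and apply $\mathcal E_v$ there. Otherwise the family lies in $Q\cup C$, and we do the same with the two factors exchanged. This preserves the stated form and multiplies the number of terms by at most $Wk+1$.

At the end, $F_i$ involves only $x_{C\cap T}$. Expand it in these variables too. Each vertex of $C$ has now been used once, so $\mathcal E\mathcal P_k$ lies in the span of at most $(Wk+1)^\kappa$ fixed polynomials. Equation (3) gives the bound.

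**Part (b).** Fix $k$. The number $h(k)$ is at least the rank of
$$\big(\mathbb E[\mathbf Y^\alpha\mathbf Z^\beta]\big)_{|\alpha|\le k,\ \beta\text{ arbitrary}}.\tag{4}$$
The entries are polynomials in the mechanism coefficients. It therefore suffices to find one member of the family for which (4) has rank at least $\binom{k+|S|}{|S|}$.

Consider the linear mechanisms $f_v=\sum_ub_{vu}x_u+s_v\varepsilon_v$ with $s_v=0$ for $v\notin S$. They form a linear space $\Theta$, on which $\mathbf Y=M\varepsilon_S$. The following two conditions are Zariski-open in $\Theta$:

1. $M$ has full column rank.
2. The map $\psi\mapsto(\mathbb E[\psi(\varepsilon_S)\mathbf Z^\beta])_\beta$ is injective on polynomials of degree at most $k$.

Condition 1 holds if we put weight one on the paths linking $S$ into $\mathbf Y$, weight zero on all other edges, and $s_v=1$ on $S$.

For condition 2, start with disjoint paths that link the holonomic members of $S$ into $\mathbf Z$. For every vertex of $T\setminus\mathbf Z$ off these paths, add one edge to a child in $T$. This gives a forest on $T$, directed toward roots in $\mathbf Z$. Each tree contains at most one holonomic member of $S$.

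Give the forest edges weight one and all other edges weight zero. Each root then equals $\sum s_v\varepsilon_v$, summed over the members of $S$ in its tree. By Theorem 1, these coefficients can be chosen to be separating. Different trees are independent, and a tensor product of injective maps is injective. So condition 2 holds at this point.

Two nonempty Zariski-open subsets of $\Theta$ intersect. At a common point, the polynomials of degree at most $k$ in $\mathbf Y$ are exactly those of degree at most $k$ in $\varepsilon_S$. Hence (4) has the required rank. The union over $k$ of the exceptional sets is null.

For the last assertion, a sink in $T$ belongs to $\mathbf Z$. Any set of such sinks is linked into $\mathbf Z$ by paths of length zero.

**Part (c).** First apply the proof of (b) with $\mathbf Y=S=T$ and logistic noise. For each degree, it gives a maximal minor of $(\mathbb E[V_T^\gamma\mathbf Z^\beta])$ that is a nonzero integer polynomial in the coefficients and moments. This minor does not vanish at an algebraically independent point. So $\psi\mapsto\mathbb E[\psi(V_T)\mid\mathbf Z]$ is injective on polynomials, and (3) gives $h(k)=\dim\mathcal E\mathcal P_k$.

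Write $\mu_{v,m}$ for the $m$th moment of $\varepsilon_v$, and treat all of these, including $\mu_{v,0}$, as indeterminates. The matrix entries of $\mathcal E$ are integer polynomials in the coefficients and moments. They are linear in $(\mu_{v,m})_{m\ge0}$ for each $v\in R$. A nonzero minor is therefore homogeneous in each such group, and stays nonzero when we set $\mu_{v,0}=1$. It thus suffices to obtain large rank for one arbitrary assignment of numbers to the $\mu_{v,m}$.

*The paths.* By Menger's theorem, the moral graph contains $\kappa$ vertex-disjoint paths from $T$ to $\mathbf Y$. Choose them with least total length. Each is then chordless, meets $T$ only at its first vertex, and meets $\mathbf Y$ only at its last.

If a path edge is an edge $w\to v$ of $G$, say that it *enters* $v$, and put $w(v)=w$. Here $v\in R$, because $T$ is ancestral. At most one path edge enters $v$, since two parents of $v$ would be joined by a chord. Every other path edge $e=\{u,u'\}$ has a common child of $u$ and $u'$ in $R$. Choose one and call it $c(e)$.

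*The assignment.* For $v\in R$, set
$$f_v=x_{w(v)}+\varepsilon_v\,g_v,\qquad g_v=\Big(\prod_{u\in\mathrm{pa}(v)}x_u\Big)\Big(1+\sum_{e=\{u,u'\}:\ c(e)=v}x_ux_{u'}\Big).$$
The term $x_{w(v)}$ is omitted if no path edge enters $v$. The degree is at most $\Delta+3$.

Let $\mu_{v,m}$ be one for $m=K_v$ and zero otherwise, with $K_v$ chosen below. If a path edge enters $v$, then
$$\mathcal E_vx_v^m=\binom m{K_v}x_{w(v)}^{m-K_v}g_v^{K_v},$$
which is zero for $m<K_v$. If no path edge enters $v$, then $\mathcal E_vx_v^m$ is $g_v^{K_v}$ for $m=K_v$ and zero otherwise.

Now expand $\mathcal Ex^\alpha$, with $\alpha_v=0$ for $v\notin\mathbf Y$. Each term assigns an integer $j_e\ge0$ to each path edge. For an edge entering $v$, this is the exponent $m-K_v$ above. For any other path edge, it is the exponent of $x_ux_{u'}$ chosen from the last factor of $g_{c(e)}^{K_{c(e)}}$. An assignment contributes, with a positive coefficient, exactly when every $v\in R$ satisfies $\sum_{c(e)=v}j_e\le K_v$ and
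$$\alpha_v+\sum_{c\in\mathrm{ch}(v)\cap R}K_c+\sum_{e\ni v}\sigma_{v,e}\,j_e=K_v.\tag{5}$$
Here $\sigma_{v,e}=-1$ if $e$ enters $v$, and $\sigma_{v,e}=1$ otherwise. For $v\in T$, the left side of (5) is the final exponent of $x_v$.

*The count.* Fix an integer $\ell\ge1$. Set $\alpha_y=3|\mathbf V|\ell$ for $y\in\mathbf Y$ and $j_e=\ell$ for all path edges. Define the $K_v$ by (5), in reverse topological order. Every vertex of $R$ lies in $\mathbf Y$ or has a child in $R$, and each step subtracts at most $\ell$. Hence $K_v\ge2|\mathbf V|\ell$.

Keep the $K_v$ fixed, and add an integer $\delta_i\in[-\ell,\ell]$ to the exponent $\alpha_y$ at the end of path $i$. Solving (5) backward along that path gives the unique solution $j_e=\ell\pm\delta_i$, with signs independent of $\delta_i$. The equations off the paths are unchanged. The inequalities hold because $0\le j_e\le2\ell$ and there are fewer than $|\mathbf V|$ path edges. The final exponent at the first vertex of path $i$ changes by $\pm\delta_i$.

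So $\mathcal E$ maps $(2\ell+1)^\kappa$ monomials, each of degree at most $(3|\mathbf V|+1)|\mathbf Y|\ell$, to positive multiples of distinct monomials. Therefore $h(k)=\Omega(k^\kappa)$, and (a) gives the matching upper bound. ∎

### A.3 Proof of Proposition 1

Let $J$ index the noise terms with a nonzero coefficient in $\mathbf Z$. Write $\mathbf Y=M\varepsilon_J+\mathbf Y'$, with $\mathbf Y'$ independent of $\varepsilon_J$. For $\chi\in\mathcal P_k$, the function $\mathbb E[\chi(\mathbf Y)\mid\varepsilon_J]$ is a polynomial of degree at most $k$ in $M\varepsilon_J$. Hence $\rho\le\operatorname{rank}M$.

The Darmois–Skitovich theorem states that independent linear forms in independent variables share no non-Gaussian term. So GIN holds exactly when $\operatorname{rank}M<|\mathbf Y|$, which proves the first claim. Generically $J=\mathrm{An}(\mathbf Z)$ and $\operatorname{rank}M=\tau$ (Dai et al., 2022). Theorem 2(b) gives the second claim. ∎

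### A.4 Proof of Theorem 3

**Part (a).** All variables are bounded. Rescale them to lie in $[-1,1]$, which changes coefficient norms on $\mathcal P_k$ by at most a factor $e^{O(k)}$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

Each $m_{v,j}$ is holomorphic on a fixed complex neighborhood of the cube and is bounded there by $e^{O(j)}$. Its Chebyshev coefficients therefore decay geometrically. Truncating the series gives an integer $b$ with the following property. For all $M\ge1$ and $j\le M$, there is a polynomial $q_{v,j,M}$ in $x_{\mathrm{pa}(v)}$ with
$$\deg q_{v,j,M}\le bM,\qquad\|q_{v,j,M}\|_1\le e^{bM},\qquad\sup_{\text{cube}}|q_{v,j,M}-m_{v,j}|\le e^{-2M}.$$

Use $q_{v,j,M}$ in place of $m_{v,j}$ in $\mathcal E_v$. A polynomial of degree at most $M$ and norm at most $e^M$ is sent to one of degree at most $(b+1)M$ and norm at most $e^{(b+1)M}$. The error on the cube is at most $e^{-M}$.

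Start with $M_0=\lceil2k\log k\rceil$, and multiply $M$ by $b+1$ after each elimination. Conditional expectation does not increase errors. For large $k$, we obtain a linear map within $|\mathbf V|e^{-M_0}<k^{-k}$, in operator norm, of $\chi\mapsto\mathbb E[\chi(\mathbf Y)\mid\mathbf Z]$.

Each modified operator still replaces $x_v^j$ by a polynomial in the parents of $v$. The argument for Theorem 2(a) therefore applies, with the sum of the degrees of $F_i$ and $G_i$ bounded by the current $M=O(M_0)$. The approximating map has rank $O(M_0^\kappa)$, which bounds $\tilde h(k)$.

**Part (b).** We may assume $\tau\ge1$. Choose $S\subseteq\mathrm{An}(\mathbf Z)$ of size $\tau$ linked into $\mathbf Y$, and let $\mathbf Y_0$ be the set of endpoints. Let $z$ be the sum of the variables in $\mathbf Z$.

For almost all mechanisms, at the point $\varepsilon=(\frac12,\dots,\frac12)$ we have
$$\det(\partial\mathbf Y_0/\partial\varepsilon_S)\ne0,\qquad\partial z/\partial\varepsilon_j\ne0\quad(j\in S).$$
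Indeed, each quantity is analytic in the coefficients and is nonzero for a suitable linear model. Fix such mechanisms. Freeze the noise outside $S$ at $\frac12$, and choose a closed box $B\subset(0,1)^S$ around the center on which these quantities stay nonzero. Constants below do not depend on $k$.

*A special noise law.* The image $\mathbf Y_0(B)$ contains a ball. A polynomial $\chi$ in $\mathbf Y_0$ of degree at most $k$ and unit coefficient norm therefore has $\sup_B|\chi(\mathbf Y_0)|\ge e^{-O(k)}$. Its Lipschitz constant as a function of the noise is $e^{O(k)}$.

Divide each side of $B$ into $N=e^{O(k)}$ equal intervals, and independently choose a uniform point in each interval. If $N$ is large enough, every such $\chi$ has absolute value at least $e^{-O(k)}$ somewhere on the resulting product grid.

Two distinct grid points $g,g'$ differ in some coordinate $j$. The random number $g_j$ does not affect $z(g')$, and it moves $z(g)$ with derivative bounded away from zero. Hence $\Pr(|z(g)-z(g')|<\delta)=O(N\delta)$. By a union bound, we can fix a grid whose $z$-values are $\delta$-separated, with $\delta=e^{-O(k)}$.

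For $j\in S$, take the uniform law on the chosen points. For $j\notin S$, take the point mass at $\frac12$. Smooth these laws at a sufficiently small scale $e^{-O(k)}$, and call the resulting tuple of densities $\nu$. For each fixed $s$, its $C^s$ norm is $e^{O(k)}$.

For a tuple $\pi$ of noise densities, define
$$H(\pi)_{\alpha,g}=\mathbb E_\pi\big[\mathbf Y_0^\alpha\,\mathbf 1\{|z-z(g)|<\delta/2\}\big],\qquad|\alpha|\le k.$$
This matrix has $n_k=\binom{k+\tau}{\tau}$ rows. Up to the smoothing error, $H(\nu)$ has entries $N^{-\tau}\mathbf Y_0(g)^\alpha$. So all its $n_k$ singular values are at least $e^{-O(k)}$. Choose a matrix $U$ with $n_k$ orthonormal columns such that $|\det(H(\nu)U)|\ge e^{-O(kn_k)}$.

The events defining the columns of $H(\pi)$ are disjoint and depend only on $\mathbf Z$. By the Cauchy–Schwarz inequality,
$$\|\chi^\top H(\pi)\|\le\|\mathbb E_\pi[\chi(\mathbf Y_0)\mid\mathbf Z]\|_{L^2}\le e^{O(k)}\|\chi\|.\tag{6}$$

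*Perturbing an arbitrary law.* Fix $\pi$ and $s$, and put $\pi_t=(1-t)\pi+t\nu$ coordinatewise. The function $d(t)=\det(H(\pi_t)U)$ is a polynomial of degree at most $n_k|\mathbf V|$. Chebyshev's bound on the growth of polynomials gives, for $0<\eta<1$,
$$\max_{0\le t\le\eta}|d(t)|\ge(\eta/4)^{n_k|\mathbf V|}\,|d(1)|.$$
Choose $\eta=e^{-O(k)}$ so that $\pi_t$ is within $1/k$ of $\pi$ in $C^s$ for all $t\le\eta$. For some such $t$ we have $|d(t)|\ge e^{-O(kn_k)}$.

By (6), every singular value of $H(\pi_t)$ is at most $e^{O(k)}$. So at least $n_k/2$ of them are at least $e^{-O(k)}$, which exceeds $k^{-k}$ for large $k$. By (6) and the continuity of $H$, we get $\tilde h(k)\ge n_k/2$ on a neighborhood of $\pi_t$.

For each $k_0$, the tuples with $\tilde h(k)\ge n_k/2$ for some $k\ge k_0$ thus contain an open dense set. On the intersection of these sets, $\tilde\rho\ge\tau$. ∎

### A.5 Proof of Lemma 1

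Proxies of blocks are sinks, and $I$ is ancestral. So $O$ contains every observed non-sink outside $I$, and every pure child of a block outside $I$. We use two consequences of (1).

**Lower bound.** If $S\subseteq\mathrm{An}(\mathbf Z)\setminus I$ is linked into $\mathbf Y$, then $r(\mathbf Z,\mathbf Y)\ge|S|$. Indeed, these paths avoid $I\cup Y_I$, and $I\subseteq\mathrm{An}(Z_I)$ is linked into $Y_I$ within $I\cup Y_I$.

**Upper bound.** Let $C_0$ consist of the vertices of $\mathrm{An}(\mathbf Z)\setminus I$ that are non-sinks or belong to $\mathbf Y$. Then $r(\mathbf Z,\mathbf Y)\le|C_0|$. Indeed, after $I\cup C_0$ is deleted, the remaining vertices of $\mathrm{An}(Z_I\cup\mathbf Z)$ are isolated in the moral graph and lie outside $Y_I\cup\mathbf Y$.

**(i)** If all parents of $x$ lie in $I$, the upper bound is one. Suppose that $x$ has a parent $u\notin I$. Take $y=u$ if $u$ is observed. Otherwise take for $y$ a pure child of its block, different from $x$. Then $\{x,u\}$ is linked into $\{x,y\}$, so $r\ge2$.

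**(ii)** We first show that, for every $z\in O$, the number $a(z)$ counts the non-sinks in $\mathrm{An}(z)\setminus I$. The upper bound gives one inequality.

For the other, link each observed non-sink other than $z$ to itself. Link the latent ones to distinct pure children other than $z$, which A2 permits. If $z$ is not a sink, send it to a child $w$. If $w$ is latent, continue to a pure child of its block. By A1, that block contains no ancestor of $z$. These paths are disjoint, so the count is exact.

By A1, $\mathrm{An}(z)\setminus I$ is a union of nodes. It contains a node whose outside parents lie in $I$, and by hypothesis this node is a block $L$. Thus $a(z)\ge|L|$, with equality exactly when $z$ is a sink and $\mathrm{An}(z)\setminus I=L\cup\{z\}$. Pure children of $L$ attain the value $|L|$, so equality holds for every minimizer.

**(iii)** If another minimizer $z'$ has the same block as $z$, the lower bound gives $r(\{z\},\{z'\})\ge1$. If it has a different block, then $I$ is a separator and $r\le0$. So $\mathcal S$ consists of the sinks in $O$ whose parent set contains $L$ and lies in $L\cup I$.

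If all $d+1$ members of $\mathbf Y\subseteq\mathcal S$ are pure, then $L$ is a separator and $\rho(\mathbf X\setminus\mathbf Y,\mathbf Y)\le d$.

Suppose instead that some $y\in\mathbf Y$ has a parent $u\in I$. A pure child of $L$ and the proxies of the node containing $u$ lie outside $\mathbf Y$. Hence $L\cup\{u\}\subseteq\mathrm{An}(\mathbf X\setminus\mathbf Y)$. Link $u$ to $y$, and $L$ to the other members of $\mathbf Y$. This gives $\rho\ge d+1$.

Since $L$ has at least $2d\ge d+1$ pure children, the claim follows. ∎

### A.6 Proof of Lemma 2 and Theorem 4

Suppose there is no edge from $U$ into $N$, and delete $I\setminus U$ from the relevant moral graph. The proxies in $Y_{I\setminus U}$ are then deleted or isolated. The component of $y$ lies in $N\cup\{y\}$, which is disjoint from $\mathrm{An}(Z_I)=I\cup Z_I$. So $\kappa\le|I|-|U|$.

Suppose there is an edge $u\to w$ with $u\in U$ and $w\in N$. Link $I\setminus U$ into its proxies, and link $u$ through $w$ to $y$. So $\tau\ge|I|-|U|+1$. This proves Lemma 2.

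By Lemma 1, each iteration of Algorithm 1 adds a true node, keeps $I$ ancestral, and shrinks $O$. By Lemma 2, it finds the parents of that node. The proxies of a block have exactly that block as their parent set. When $O$ is empty, A2 implies that no block remains. The final assertions follow from Theorems 2 and 3, since there are finitely many pairs $(\mathbf Z,\mathbf Y)$. ∎

### A.7 Proof of Proposition 2

Let $\mathbf Y=\{x,y\}$ and $\mathbf Z=\mathbf X\setminus\mathbf Y$. If $x$ and $y$ have the same parent, then $\rho\le1$. Otherwise their two parents are linked into both $\mathbf Y$ and $\mathbf Z$, and Theorem 2(b) gives $\rho=2$. This identifies the children of each latent variable.

Now let $a,b$ be distinct latent variables, and let $C$ be a set of other latent variables. Let $\mathbf Y$ contain one child of each member of $C\cup\{a\}$. Let $\mathbf Z$, disjoint from $\mathbf Y$, contain one child of each member of $C\cup\{b\}$. Consider the rank of $(\mathbb E[\mathbf Y^\alpha\mathbf Z^\beta])_{|\alpha|,|\beta|\le k}$.

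If $C$ d-separates $a$ and $b$, it separates $\mathbf Y$ and $\mathbf Z$ in the moral graph of $\mathrm{An}(\mathbf Y\cup\mathbf Z)$. Repeat the proof of Theorem 2(a), starting from $\chi(\mathbf Y)\psi(\mathbf Z)$, letting $G_i$ depend linearly on $\psi$, and eliminating all vertices. The rank is at most $(2Wk+1)^{|C|}$.

Otherwise, some linear model on $G$ has nonzero partial correlation between $a$ and $b$ given $C$. With nonzero loadings, $\operatorname{Cov}(\mathbf Y,\mathbf Z)$ is then invertible. By the Cauchy–Binet formula, some $|C|+1$ noise terms have invertible effect matrices on both $\mathbf Y$ and $\mathbf Z$. Set the coefficients of all other noise terms to zero. The moment matrix becomes a positive definite Gram matrix, up to changes of basis.

Hence, for almost all mechanisms, the rank is $\binom{k+|C|+1}{|C|+1}$ for every $k$. The growth rate decides every d-separation among the latent variables. ∎

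### A.8 Proof of Proposition 3

For $\chi=c^\top m_k$, the quadratic form $c^\top\Gamma c$ is a positive multiple of
$$\int\big|\mathbb E[\chi(\mathbf Y)e^{it^\top\mathbf Z}]\big|^2e^{-\|t\|^2/4}\,dt.$$
It vanishes exactly when $\mathbb E[\chi(\mathbf Y)\mid\mathbf Z]=0$. So $\Gamma$ is positive semidefinite of rank $h(k)$.

The estimate is a U-statistic whose kernel has finite moments of all orders. By the law of the iterated logarithm, its error is almost surely $o(n^{-1/3})$. Hence $\hat h=h(k)$ for all large $n$.

Theorem 2(b) then gives $\hat\rho\ge\tau$. If $\kappa=|\mathbf Y|$, then $\hat\rho\le\kappa$ because $h(k)\le\dim\mathcal P_k$. If $\kappa<|\mathbf Y|\le p$, the choice of $k$ gives
$$\binom{k+\kappa+1}{\kappa+1}\ge\frac{(k+1)^{\kappa+1}}{(\kappa+1)!}>(Wk+1)^\kappa\ge h(k),$$
so again $\hat\rho\le\kappa$. Thus $\hat\rho$ eventually satisfies (1), and Theorem 4 applies. ∎

## References

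- H. Dai, I. Albrecht, P. Spirtes and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*. arXiv:2603.04780.
- H. Dai, P. Spirtes and K. Zhang (2022). Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*.
- X. D'Haultfœuille (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27.
- S. Jin et al. (2024). Structural estimation of partially observed linear non-Gaussian acyclic model: a practical approach with identifiability. *ICLR*.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- L. Kong et al. (2023). Identification of nonlinear latent hierarchical models. *NeurIPS*.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
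- Z. Li et al. (2026). Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241.
- G. Little and J. B. Reade (1984). Eigenvalues of analytic kernels. *SIAM Journal on Mathematical Analysis* 15.
- W. K. Newey and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- P. Prashant, I. Ng, K. Zhang and B. Huang (2025). Differentiable causal discovery for latent hierarchical causal models. *ICLR*.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes (2006). Learning the structure of linear latent variable models. *JMLR* 7.
- P. Spirtes (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. *UAI*.
- R. P. Stanley (1980). Differentiably finite power series. *European Journal of Combinatorics* 1.
- S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.
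- F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao and K. Zhang (2020). Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*. arXiv:2010.04917.
- F. Xie et al. (2024). Generalized independent noise condition for estimating causal structure with latent variables. *JMLR* 25. arXiv:2308.06718.
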